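# DECONVEXIFICATION OVER TIME FOR SEVERAL INTEREST RATES AT ONCE: DWELL TIMES AND THE SUM OF THE RATES

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Eaves and Rothblum convert the solution of a linear program into a discrete operator schedule that is optimal, in their relaxed manufacturing models, at one given interest rate. We ask how long assignments can be held when one schedule must be optimal at each of $n$ rates. The governing quantity is the sum $\sigma$ of the rates.

Suppose that the solution mixes two assignments, with smaller weight $\lambda$. In the model with only an infinite-horizon inventory constraint, every run can last at least $-\ln(1-\lambda)/\sigma$, whichever assignment is to start. This guarantee is best possible for every $n$ and $\lambda$. For the buy-sell example in that model we identify the slowest schedule exactly. Its shortest run lies between $(\ln 2)/\sigma$ and $1.82/\sigma$, and its $k$-th switch is asymptotic to $\pi^2k^2/(8\sigma)$ when each rate is small relative to $\sigma$.

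For any number of assignments, and schedules of period $\Delta$ with periodic inventory constraints, the best shortest run has order $1/(\sigma+n^2/\Delta)$, provided that the optimal assignment vector of the linear program is unique and fractional.

## 1. *Introduction*

Eaves and Rothblum [1990], hereafter ER, solve two relaxations of a discounted manufacturing and operator scheduling problem. In the first, RDP, inventories are checked at the end of each period. In the second, RRDP, there is a single discounted check over the infinite horizon. Their method rests on finding, in each period, intervals that carry the same fraction of elapsed time as of discounted time. Thus their schedule reproduces the solution of a linear program at two interest rates, namely $0$ and the given rate $\rho$.

The solution of the linear program does not depend on $\rho$, but the schedule does. Owners who discount at different rates therefore agree on the mix of activities and may disagree on its timing. It follows from classical moment theory that some schedule satisfies all of them. Since the model ignores setups, however, such a schedule is useful only if its runs are long. This leads to the following question.

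**Definition of the Dwell-Time Problem:**

A *run* of a policy is a maximal time interval on which the operator assignment is constant. The *dwell time* of the policy is the infimum of the lengths of its runs. Given a set $P$ of $n$ interest rates, with sum $\sigma$, how large can the dwell time be for a policy that is optimal at every rate in $P$? ⊗

**Buy-Sell Example:**

The trader of ER buys at price 1 or sells at price 2, at no more than unit speed, and cannot do both at once. An optimal policy devotes half of discounted time to each activity. For RRDP with a single rate $\rho$, the trader can buy until time $(\ln 2)/\rho$ and sell thereafter, and no optimal policy has a longer first run. ⊗

Our main finding is that, for this trader, any number of rates is no harder to serve than a single rate equal to their sum. More generally, we prove the following.

1. If the linear program mixes two assignments with weights $\lambda\le 1-\lambda$, then RRDP admits dwell time $-\ln(1-\lambda)/\sigma$ from either initial assignment, and the constant is sharp (Theorem 4.3).
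2. For two assignments with equal weights, as in the example, we determine the policy with the largest dwell time $\tau$ for RRDP (Theorem 4.4). It satisfies $\ln 2\le\sigma\tau<1.82$ (Corollary 5.5), and $\sigma\tau\to\pi^2/8$ as $(\max P)/\sigma\to0$ (Theorem 6.1).
3. If the optimal assignment vector is unique and fractional, then the best dwell time of a $\Delta$-periodic policy for RDP has order $1/(\sigma+n^2/\Delta)$, for any number of assignments (Theorem 5.4).

For one discount factor, the replacement of a mixture by a sequence of pure actions is treated by Sorin [1986] and Fudenberg and Maskin [1991]. Brandl and Mackenzie [2023] obtain exactly fair schedules for sufficiently patient agents with different time preferences. Two-valued functions with $n$ switches and $n$ prescribed moments are classical, see Hobby and Rice [1965], Karlin and Studden [1966], and Krein and Nudelman [1977]. That theory counts the switches, whereas we need the distances between them.

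The sum of the exponents first appears in a derivative bound for exponential sums in Newman [1976]. The closest earlier work known to us is Jacob and Nazarov [2024]. They use Newman's method to construct power series with restricted coefficients that vanish at prescribed points of $(0,1)$ whose product is at least $1-\eta$, for a small unspecified $\eta$; see also Güntürk [2005]. This is a discrete-time counterpart of a dwell time of order $1/\sigma$. Our sharp constant comes from a different argument, which compares the volumes of two moment sets. Our upper bounds in Section 5 adapt methods of Borwein, Erdélyi and Kós [1999].

Section 2 formulates the programs, and Section 3 introduces an auxiliary program. Section 4 treats two assignments and Section 5 the general case. Section 6 examines many small rates, and Section 7 contains remarks.

## 2. *Dynamic Programming Formulations*

**Data**

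Let $a$ and $b$ be row vectors, and let $C$ and $D$ be matrices of matching sizes. Let $E$ be a finite set of vectors, called *assignments*, with $Cx\ge0$ for $x\in E$. Let $P$ be a set of $n\ge1$ distinct positive numbers with sum $\sigma$. ⊗

A *policy* is a piecewise continuous pair $(x(\cdot),y(\cdot))$ on $[0,\infty)$ with $x(t)\in E$ and $0\le y(t)\le Cx(t)$. It is *$\Delta$-stationary* if it has period $\Delta$. Values on sets of measure zero are ignored throughout.

**Definition of RRDP, RDP and LP:**

Both dynamic programs minimize $\int_0^\infty e^{-\rho t}[ax(t)+by(t)]\,dt$ over policies. RRDP($\rho$) imposes
$$\int_0^\infty e^{-\rho t}Dy(t)\,dt\ge0,$$
and RDP($\rho,\Delta$) imposes
$$\int_0^{j\Delta}Dy(t)\,dt\ge0\quad\text{and}\quad\int_0^{j\Delta}e^{-\rho t}Dy(t)\,dt\ge0,\qquad j=1,2,\dots.$$
LP minimizes $ax+by$ subject to $x\in\operatorname{conv}(E)$, $0\le y\le Cx$ and $Dy\ge0$. ⊗

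ER (Corollary 4.6) show that both dynamic programs have optimal value $\rho^{-1}$ times that of LP. Hence a policy is optimal for RRDP($\rho$) exactly when its discounted average $\rho\int_0^\infty e^{-\rho t}(x(t),y(t))\,dt$ is optimal for LP. It is optimal for RDP($\rho,\Delta$) exactly when it also meets the periodic constraints.

Call a policy *$(P,\infty)$-optimal* if it is optimal for RRDP($\rho$) for every $\rho\in P$. For finite $\Delta$, call it *$(P,\Delta)$-optimal* if it is $\Delta$-stationary and optimal for RDP($\rho,\Delta$) for every $\rho\in P$. Let $\tau(P,\Delta)$ be the supremum of the dwell times of the $(P,\Delta)$-optimal policies, and put $\tau(P)\equiv\tau(P,\infty)$. Then $\tau(P,\Delta)\le\tau(P)$.

As in Section 4 of ER, fix an optimal solution of LP and write it as
$$(x^*,y^*)=\sum_{i=1}^q\lambda_i(x^i,y^i).$$
Here the $x^i\in E$ are distinct, $0\le y^i\le Cx^i$, and the weights $\lambda_i$ are positive and sum to one.

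We speak of the *fractional case* when all optimal solutions of LP have the same $x^*$, and $x^*\notin E$. We speak of the *even case* when, in addition, $E=\{x^1,x^2\}$ and $\lambda_1=\lambda_2=1/2$. The Buy-Sell Example is an instance of the even case.

For $0<\Delta\le\infty$ let $H\equiv(0,\Delta)$. Let $U$ be the span of the functions $e^{-\rho t}$, $\rho\in P$, together with the constant $1$ when $\Delta<\infty$. Its dimension $N$ is $n$ or $n+1$ accordingly. We write $h\perp U$ if $\int_Hhu=0$ for all $u\in U$.

**Lemma 2.1.**

Let $H$ be partitioned into finite unions of intervals $A_1,\dots,A_q$, with $1_{A_i}-\lambda_i\perp U$ for each $i$. Use $(x^i,y^i)$ on $A_i$, and repeat periodically if $\Delta<\infty$. The resulting policy is $(P,\Delta)$-optimal.

**Proof.**

For $\rho\in P$, the discounted average of the policy over each period (over $H$, if $\Delta=\infty$) is $(x^*,y^*)$. If $\Delta<\infty$, so is the undiscounted average. The constraints follow from $Dy^*\ge0$. ⊗

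**Lemma 2.2.**

In the fractional case let $M\equiv\max_{x\in E}|x-x^*|\,/\min_{x\in E}|x-x^*|$, in the Euclidean norm. Let a $(P,\Delta)$-optimal policy start with the assignment $x^0$, and put
$$f(t)\equiv(x(t)-x^*)^T(x^0-x^*)/|x^0-x^*|^2 .$$
Then $|f|\le M$, $f=1$ on the first run, and $\int_Hf(t)e^{-\rho t}dt=0$ for $\rho\in P$. In the even case, $M=1$ and $f$ takes the values $\pm1$.

**Proof.**

The discounted average of $x(\cdot)$ is $x^*$ at each rate in $P$. For a periodic policy, this average equals the discounted average over one period. The other statements are immediate. ⊗

## 3. *An Auxiliary Program*

This section is classical Markov–Krein theory, and we include the short proofs. We use the fact that a nonzero combination of $j+1$ distinct real exponentials has at most $j$ real zeros, counted with multiplicity.

**Lemma 3.1.**

Let $h\perp U$ be bounded. If $H$ can be split into at most $N$ intervals, on each of which $h\ge0$ or $h\le0$, then $h=0$.

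**Proof.**

Label each interval with such a sign, and merge neighbors with the same label. There remain $j\le N-1$ cut points. Some nonzero combination $u\in U$ of $j+1$ exponentials vanishes at these points. It changes sign there and has no other zeros. So $hu$ has constant sign and zero integral. ⊗

Fix $0<\lambda\le1/2$. Let $\Phi$ be the set of measurable functions $\phi:H\to[0,1]$ with $\phi-\lambda\perp U$. Call $\chi\in\Phi$ *canonical* if it takes only the values $0$ and $1$ and has exactly $N+1$ runs.

**Lemma 3.2.**

If $\chi$ is canonical and $\phi\in\Phi$ agrees with $\chi$ on a whole run of $\chi$, then $\phi=\chi$.

**Proof.**

The function $\chi-\phi\perp U$ has constant weak sign on each run of $\chi$, and it vanishes on one of them. Join that run to a neighbor and apply Lemma 3.1. ⊗

**Definition of AP:**

Let $v(t)\equiv e^{-\rho_0t}$, where $\rho_0>\max P$. The programs AP$^+$ and AP$^-$ maximize $\int_H\phi v$ and $-\int_H\phi v$, respectively, over $\phi\in\Phi$. ⊗

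**Lemma 3.3.**

There is exactly one canonical function that starts with $1$, and exactly one that starts with $0$.

**Proof.**

Both programs have solutions, by weak-* compactness. The constant $\lambda$ is feasible and lies strictly between the bounds, so Lagrange multipliers exist. That is, for some $u\in U$, every solution $\chi$ of AP$^\pm$ maximizes $\int_H\phi(\pm v-u)$ over all $0\le\phi\le1$. Thus $\chi$ is the indicator of $\{\pm v>u\}$ and has at most $N+1$ runs. It has no fewer, by Lemma 3.1 applied to $\chi-\lambda$.

The two programs have different solutions. Otherwise the objective would be constant on $\Phi$, and the constant $\lambda$ would be a solution.

Finally, two canonical functions with the same initial value agree on the shorter of their first runs, and so coincide by Lemma 3.2. ⊗

When $q=2$ and $\lambda=\lambda_1\le\lambda_2$, Lemma 2.1 with $A_1=\{\chi=1\}$ turns these two functions into $(P,\Delta)$-optimal policies. We call them the *canonical policies*. For $n=1$ and $\Delta<\infty$ they are the two policies constructed by ER.

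## 4. *Solving the Two-Assignment Problem*

By Lemma 3.2, a run cannot be short if some other member of $\Phi$ covers it. We obtain such members from a comparison of volumes.

Let $\gamma(t)$ be the vector of the $N$ exponentials that span $U$. For an interval $J\subseteq H$ of positive length, put
$$Z(J)\equiv\Big\{\int_J\omega\gamma:\ |\omega|\le1\Big\},\qquad V(J)\equiv\text{the volume of }Z(J).$$
The set $Z(J)$ is compact, convex and symmetric, and has nonempty interior. Translating $J$ by $s$ multiplies the coordinate with rate $\rho$ by $e^{-\rho s}$. Hence
$$V(J+s)=e^{-\sigma s}V(J).\tag{4.1}$$
This is where the sum of the rates enters.

**Lemma 4.1.**

Let $I$ be a bounded interval at one end of $J$, with $I$ and $J\setminus I$ of positive length. There is a function $\omega$, vanishing outside $J\setminus I$, with
$$1_I-\omega\perp U\quad\text{and}\quad|\omega|\le\frac{V(J)}{V(J\setminus I)}-1 .$$

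**Proof.**

Put $K\equiv Z(J\setminus I)$ and $p\equiv\int_I\gamma\ne0$. Let $r>0$ be the largest number with $rp\in K$. If $z$ and $z+cp$ lie in $K$, then so does $cp/2$, by symmetry and convexity. Thus every chord of $K$ parallel to $p$ has length at most $2r|p|$.

The set $Z(J)$ contains the sum of $K$ and the segment $[-p,p]$. Adding this segment lengthens each such chord by $2|p|$, hence by a factor of at least $1+1/r$. By Fubini's theorem,
$$V(J)\ge(1+1/r)\,V(J\setminus I).$$
Since $rp\in K$, we can write $p=\int_{J\setminus I}\omega\gamma$ with $|\omega|\le1/r$. ⊗

**Corollary 4.2.**

If $\Delta=\infty$, then $|u(s)|\le\sigma\int_s^\infty|u|$ for all $u\in U$ and $s\ge0$.

**Proof.**

Take $I=(s,s+t)$ and $J=(s,\infty)$. Lemma 4.1 and (4.1) give $|\int_Iu|\le(e^{\sigma t}-1)\int_J|u|$. Divide by $t$ and let $t\to0$. ⊗

We can now prove the main result.

**Theorem 4.3.**

Let $q=2$ and $\lambda=\lambda_1\le\lambda_2$.

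a) If $\Delta=\infty$, then both canonical policies have dwell time at least $-\ln(1-\lambda)/\sigma$.

b) If $\Delta<\infty$, then both have dwell time at least $t$ whenever $0<t<\Delta/2$ and
$$e^{-\sigma t}(1-2t/\Delta)^{(n+1)(n+2)/2}\ge1-\lambda .$$

c) In the fractional case with $E=\{x^1,x^2\}$, every $(P,\infty)$-optimal policy that starts with $x^1$ has dwell time at most $-\ln(1-\lambda)/\max P$. Hence the constant in (a) cannot be increased, for any $n$ and $\lambda$.

**Proof.**

For (a) put $t\equiv-\ln(1-\lambda)/\sigma$. In both (a) and (b), we claim that every interval $I=(s,s+t)\subseteq H$ carries a function
$$d\perp U\quad\text{with }d=1\text{ on }I\text{ and }|d|\le\lambda/(1-\lambda)\text{ elsewhere.}\tag{4.2}$$
By Lemma 4.1, it suffices to find $J\subseteq H$ with $I$ at one end and $V(J\setminus I)/V(J)\ge1-\lambda$.

For (a) take $J=(s,\infty)$. The ratio is $e^{-\sigma t}=1-\lambda$, by (4.1).

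For (b) put $\theta\equiv(1-2t/\Delta)^{N(N+1)/2}$. If $s\le\Delta/2$, take $J=(s,s+\Delta/2)$. The ratio is at least $e^{-\sigma t}\theta$, by (4.1) and Lemma A.1. If $s>\Delta/2$, take $J=(s+t-\Delta/2,\,s+t)$. The ratio is then at least $\theta$. This proves the claim.

Now suppose that a canonical $\chi$ has a run shorter than $t$. Choose an interval $I\subseteq H$ of length $t$ containing this run, and take $d$ as in (4.2). The functions
$$\lambda+(1-\lambda)d\quad\text{and}\quad\lambda-\lambda d$$
equal $1$ and $0$ on $I$, respectively. Elsewhere they take values in $[0,2\lambda]\subseteq[0,1]$. So both lie in $\Phi$, and one of them agrees with $\chi$ on the short run. By Lemma 3.2 it equals $\chi$. But $\chi$ is not constant on $I$, a contradiction. Periodic repetition cannot shorten runs, so (a) and (b) follow.

For (c), the assignment $x^1$ must receive the discounted share $\lambda$ at every rate. A first run of length $t$ therefore has $1-e^{-\rho t}\le\lambda$ for all $\rho\in P$. For each $n$, the ratio $(\max P)/\sigma$ can be made arbitrarily close to one. ⊗

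In the even case the canonical policies solve the dwell-time problem exactly.

**Theorem 4.4.**

In the even case, the system
$$\sum_{k=1}^n(-1)^{k-1}e^{-\rho t_k}=\tfrac12\qquad(\rho\in P)\tag{4.3}$$
has exactly one solution with $0<t_1<\dots<t_n$. It gives the switching times of both canonical policies for $\Delta=\infty$. Moreover:

a) The lengths of their runs increase strictly.

b) Every $(P,\infty)$-optimal policy whose assignments are not those of a canonical policy switches strictly inside each of these $n+1$ runs.

c) $\tau(P)=t_1=\lim_{\Delta\to\infty}\tau(P,\Delta)$.

**Proof.**

The substitution $g=2\phi-1$ identifies $\Phi$ with the set of $g\perp U$ with $|g|\le1$. The system (4.3) says that the $\pm1$ function with switches $t_k$ is orthogonal to $U$. The first assertions thus follow from Lemma 3.3. Let $f$ be this function, starting with $+1$.

(a) Suppose that some run has a length $s$ not exceeding that of its predecessor. Put $g(t)\equiv-f(t-s)$ for $t>s$, and $g(t)\equiv0$ otherwise. Then $g\perp U$, $g$ agrees with $f$ on that run, and $g\ne f$. This contradicts Lemma 3.2.

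(b) Let $g$ be the $\pm1$ function that Lemma 2.2 assigns to the policy. If $g$ is constant on a run of $f$, then $g$ or $-g$ equals $f$, by Lemma 3.2.

(c) Parts (a) and (b) give $\tau(P)=t_1$. Fix $0<t<t_1$. We first show that every nonzero $u$ in the span of $1$ and the $e^{-\rho s}$ satisfies
$$\int_0^tu<\int_t^\infty|u|.$$
If $u$ has a nonzero constant term, the right side is infinite. Otherwise $\int_0^tu=-\int_t^\infty fu$, and equality would force $u$ to have $n$ zeros, which is impossible.

By compactness of the unit sphere of this span, there is a finite $L$ with $\int_0^tu<\int_t^L|u|$ for all such $u$. By the Hahn–Banach theorem, there is a function $d$ on $(0,L)$, orthogonal to the span, with $|d|\le1$ and $d=1$ on $(0,t)$.

Let $\Delta\ge2L$ be so large that $\theta\ge1/2$ in the proof of Theorem 4.3. Translates of $d$ give (4.2) for $s\le\Delta/2$, and that proof gives (4.2) for $s>\Delta/2$. The argument following (4.2) now yields $\tau(P,\Delta)\ge t$. Since $\tau(P,\Delta)\le\tau(P)$, the limit follows. ⊗

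**Buy-Sell Example, the Solution:**

Let $P=\{\rho,2\rho,\dots,n\rho\}$. In the variable $e^{-\rho t}$, the function $f$ must be orthogonal on $(0,1)$ to all polynomials of degree less than $n$. Its switches are then the zeros of the shifted Chebyshev polynomial of the second kind, as is classical. This gives
$$t_k=-\frac2\rho\ln\cos\frac{k\pi}{2n+2}.$$
For the rates 10% and 20%, the trader switches at times $2.87\ldots$ and $13.86\ldots$, whereas Theorem 4.3 guarantees a dwell time of $2.31\ldots$. For $n=1,2,10$, the product $\sigma\tau(P)$ is $0.693\ldots$, $0.863\ldots$ and $1.125\ldots$. ⊗

## 5. *Solving the General Problem up to Constant Factors*

We use Theorem 2 of Erdélyi [2007], for the $L_1$ norm and rescaled to $(0,\Delta)$. It provides an absolute constant $c_0\ge1$ such that, for $\Delta<\infty$ and $u\in U$,
$$\int_H|u'|\le\mu\int_H|u|,\qquad\text{where }\mu\equiv c_0(\sigma+n^2/\Delta).\tag{5.1}$$
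The next lemma combines this derivative bound with a fixed-point argument, in the spirit of the construction of spherical designs by Bondarenko, Radchenko and Viazovska [2013]. Put $\lambda_{\min}\equiv\min_i\lambda_i$.

**Lemma 5.1.**

If $\Delta<\infty$, then $\tau(P,\Delta)\ge\lambda_{\min}/(14\mu)$.

**Proof.**

Cut $H$ into $\lceil6\mu\Delta\rceil$ equal cells. As $\mu\Delta\ge1$, their length $h$ satisfies $1/(7\mu)\le h\le1/(6\mu)$. Let $F$ be the set of $\phi=(\phi_1,\dots,\phi_q)\in L_2(H)^q$ with $\sum_i\phi_i=1$ and $|\phi_i-\lambda_i|\le\lambda_i/2$. This set is convex and weakly compact.

Given $\phi\in F$, split each cell into $q$ consecutive intervals, the $i$-th having length equal to the integral of $\phi_i$ over the cell. Let $\chi_i[\phi]$ be the indicator of the union of the $i$-th intervals. Let $S(\phi)$ be the set of $\tilde\phi\in F$ with
$$\tilde\phi_i-\lambda_i+\chi_i[\phi]-\phi_i\perp U,\qquad i=1,\dots,q.$$
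The sets $S(\phi)$ are convex. The graph of $S$ is weakly closed, because $\chi_i[\phi]$ depends continuously, in $L_1$, on finitely many integrals of $\phi$.

We show that $S(\phi)$ is nonempty. The primitive $\int_0^t(\chi_i[\phi]-\phi_i)$ vanishes at the ends of the cells and is at most $3\lambda_ih/2$ in absolute value. Integration by parts and (5.1) give
$$\Big|\int_H(\chi_i[\phi]-\phi_i)u\Big|\le\frac{\lambda_i}4\int_H|u|\qquad(u\in U).$$
By the Hahn–Banach theorem, there are functions $e_i$ with $|e_i|\le\lambda_i/4$ and $\chi_i[\phi]-\phi_i-e_i\perp U$. Their sum $e$ satisfies $e\perp U$ and $|e|\le1/4$. Hence $\tilde\phi_i\equiv\lambda_i-e_i+\lambda_ie$ defines a member of $S(\phi)$.

By the extension of Kakutani's theorem in Glicksberg [1952], some $\phi$ lies in $S(\phi)$. For this $\phi$ we have $\chi_i[\phi]-\lambda_i\perp U$, so Lemma 2.1 applies. Every interval used has length at least $\lambda_{\min}h/2$. ⊗

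We turn to upper bounds.

**Lemma 5.2.**

Let $|f|\le M$ on $(0,\infty)$, and let $\int_0^\infty f(s)e^{-\rho s}ds=0$ for $\rho\in P$. Put
$$G(w)\equiv w^{-2}\int_0^\infty f(s)e^{-s/w}ds .$$
If $0<c<1/\max P$ and $\operatorname{Re}w\ge c$, then
$$|G(w)|\le\frac Mc\prod_{\rho\in P}\Big|\frac{1-\rho w}{1+\rho(w-2c)}\Big|.\tag{5.2}$$
If, moreover, $f=1$ on $(0,t)$, then
$$\sigma t\le\kappa(M)\equiv\tfrac23\ln\!\big(\tfrac43(M+1)\big)\ln(16M).$$

**Proof.**

Since $\operatorname{Re}(1/w)=|w|^{-2}\operatorname{Re}w$, we have $|G(w)|\le M/\operatorname{Re}w$. Also $G(1/\rho)=0$ for $\rho\in P$. Each fraction in (5.2) has modulus one on the line $\operatorname{Re}w=c$ and at infinity. Divide $G$ by the product of these fractions and apply the maximum principle. This proves (5.2).

Now take $w\equiv t/\ln(\frac43(M+1))$ and $c\equiv w/4$. For $z\ge1/w$,
$$z\int_0^\infty f(s)e^{-zs}ds\ge1-(M+1)e^{-zt}\ge\tfrac14 .$$
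So $\rho w<1$ for $\rho\in P$, and $G(w)\ge1/(4w)$. Then (5.2) gives
$$\prod_{\rho\in P}\frac{1+\rho w/2}{1-\rho w}\le16M .$$
Finally, $\ln(1+r/2)-\ln(1-r)\ge3r/2$ for $0\le r<1$. Hence $\frac32\sigma w\le\ln(16M)$. ⊗

**Lemma 5.3.**

Let $0<t<\Delta<\infty$. Let $|f|\le M$ on $H$, let $f=1$ on $(0,t)$, and let $\int_Hf(s)e^{-\rho s}ds=0$ for $\rho\in P$. Then $t\le25M\Delta/n^2$.

**Proof.**

The function $z\mapsto\int_Hf(s)e^{-zs}ds$ has at least $n$ positive zeros. Multiplying $f$ by $s_0-s$ applies the operator $e^{-zs_0}\frac d{dz}e^{zs_0}$ to it, which loses at most one positive zero by Rolle's theorem. So if $p$ is a polynomial of degree less than $n$ with only real roots, then $\int_Hp(s)f(s)e^{-zs}ds=0$ for some $z>0$. If also $p\ge0$, then, because $e^{-zs}$ decreases,
$$\int_0^tp\le M\int_t^\Delta p .$$

Take $k\equiv\lceil n/2\rceil$ and define $p$ by
$$p(\Delta\sin^2\alpha)\equiv\Big(\frac{\sin k\alpha}{k\sin\alpha}\Big)^4 .$$
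This polynomial has degree $2k-2<n$ and real roots. It satisfies $p(s)\le\Delta^2/(k^4s^2)$ on $H$, and $p(s)\ge(2/\pi)^4$ for $0\le s\le\Delta/k^2$. So either $t\le\Delta/k^2$, or
$$(2/\pi)^4\Delta/k^2\le M\Delta^2/(k^4t).$$
In both cases $t\le(\pi/2)^4M\Delta/k^2\le25M\Delta/n^2$. ⊗

**Theorem 5.4.**

In the fractional case, for every $P$ and every $0<\Delta\le\infty$,
$$\frac{\lambda_{\min}}{14c_0}\ \le\ \Big(\sigma+\frac{n^2}\Delta\Big)\,\tau(P,\Delta)\ \le\ \kappa(M)+25M .$$
The lower bound holds without the assumption of the fractional case.

**Proof.**

For finite $\Delta$ the lower bound is Lemma 5.1. For $\Delta=\infty$ it follows by letting $\Delta$ grow, since $\tau(P)\ge\tau(P,\Delta)$.

Lemmas 2.2 and 5.2 give $\sigma\tau(P,\Delta)\le\sigma\tau(P)\le\kappa(M)$. For finite $\Delta$, the first run of a $(P,\Delta)$-optimal policy is shorter than $\Delta$, by Lemma 2.2. So Lemma 5.3 gives $n^2\tau(P,\Delta)/\Delta\le25M$. Add the two bounds. ⊗

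**Corollary 5.5.**

In the even case, $\ln2\le\sigma\tau(P)<1.82$ for every $P$. Equality holds on the left when $n=1$.

**Proof.**

Use Theorem 4.3, Lemma 5.2 and $\kappa(1)=1.81\ldots$. For $n=1$, (4.3) gives $t_1=(\ln2)/\sigma$. ⊗

## 6. *Sensitivity to the Division of the Sum among the Rates*

The lower end of Corollary 5.5 is approached when one rate accounts for nearly all of $\sigma$. At the other extreme, the slowest policy has a limit that does not depend on the individual rates. Its runs have lengths in the proportions $1:3:5:7:\cdots$.

**Theorem 6.1.**

Let $P_1,P_2,\dots$ be finite sets of rates, with sums $\sigma_m$, such that $(\max P_m)/\sigma_m\to0$. Let $t_{m,1}<t_{m,2}<\cdots$ solve (4.3) for $P_m$. Then, for every fixed $k$,
$$\sigma_mt_{m,k}\to\pi^2k^2/8 .$$
In particular, $\sigma_m\tau(P_m)\to\pi^2/8$ in the even case.

**Proof.**

Rescale time so that $\sigma_m=\pi^2/8$ for all $m$. We must show that $t_{m,k}\to k^2$. Let $U_m$ be the space $U$ for $P_m$ and $\Delta=\infty$. Let $f_m\perp U_m$ be the $\pm1$ function with switches $t_{m,k}$ that starts with $+1$.

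Let $\mathcal B$ be the set of real, odd, continuous, integrable functions on the line whose Fourier transforms vanish outside $[-\pi,\pi]$. Put $g^*(s)\equiv\operatorname{sgn}\sin\pi s$. We use three facts.

(i) $\int_0^\infty g^*\psi=0$ for $\psi\in\mathcal B$. Indeed, the Fourier series of $g^*$ converges boundedly and involves only frequencies of modulus at least $\pi$. The transform of $\psi$ is continuous, so it vanishes at all of them.

(ii) If $\psi\in\mathcal B$ vanishes at every integer, then $\psi=0$. Indeed, these values are the Fourier coefficients of its transform.

(iii) $\mathcal B$ contains $\psi^*(s)\equiv\dfrac{\sin\pi s}{1-s^2}=\displaystyle\int_0^\pi\sin\xi\,\sin\xi s\,d\xi$.

We first show that $\liminf t_{m,1}\ge1$. Suppose instead that $t_{m,1}\to T^2$ along a subsequence, where $0\le T<1$. Choose $u_m\in U_m$ whose zeros are the switches of $f_m$ other than the first, with $u_m(0)>0$ and $\int_0^\infty|u_m|=2$. The product $f_mu_m$ equals $|u_m|$ on the first run and $-|u_m|$ afterwards. Therefore
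$$\int_0^{t_{m,1}}u_m=1=\int_{t_{m,1}}^\infty|u_m| .$$

By Corollary 4.2, the $u_m$ are uniformly bounded, and hence bounded in $L_2$. A further subsequence converges weakly to some $u$ with $\int_0^{T^2}u=1$ and $\int_{T^2}^\infty|u|\le1$. By Lemma B.1, the function $\psi(s)\equiv2su(s^2)$ lies in $\mathcal B$. It satisfies $\int_0^T\psi=1$ and $\int_T^\infty|\psi|\le1$.

By (i), $\int_T^\infty g^*\psi=-1$, which forces $g^*\psi\le0$ on $(T,\infty)$. Since $T<1$, it follows that $\psi$ vanishes at every positive integer, and by oddness at every integer. Then $\psi=0$ by (ii), a contradiction.

Now let $f$ be any weak-* limit point of the $f_m$, and put $g(s)\equiv f(s^2)$. By what we have just shown, $g=g^*=1$ on $(0,1)$. Lemma B.2, (i) and (iii) then give
$$\int_1^\infty(g-g^*)\psi^*=0 .$$
On $(1,\infty)$ the function $\psi^*$ has the sign of $-g^*$, so the integrand is nonnegative. Hence $g=g^*$.

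Thus $f_m$ converges weak-* to $f(t)=g^*(\sqrt t)$, whose switches are the squares. Since $|f_m-f|=1-f_mf$, the convergence holds in $L_1$ on bounded intervals. By Theorem 4.3, every run of every $f_m$ has length at least $8(\ln2)/\pi^2$. It follows that the $k$-th switch of $f_m$ converges to $k^2$. ⊗

## 7. *Remarks and Extensions*

Suppose that a fixed charge is paid at every switch. In the even case, Theorem 4.4(b) shows that any other $(P,\infty)$-optimal assignment schedule has more switches than the canonical ones, and that its $k$-th switch comes earlier for every $k\le n$. So, among the $(P,\infty)$-optimal policies, the canonical ones minimize the present value of the charges at every interest rate. The owners therefore also agree on this second criterion.

A factor of order $\lambda_{\min}$ is needed in the lower bounds even when the initial assignment is free. Consider the fractional case with $E=\{x^1,x^2\}$, $\lambda=\lambda_1<1/2$ and $P=\{\rho,2\rho\}$. In the variable $e^{-\rho t}$, the set on which $x^1$ is used has measure $\lambda$ and mean $1/2$. So one of its runs lies within $(1/2-\lambda,1)$, meets $(1/2,1)$, and has length at most $\lambda$ in that variable. This gives $\sigma\tau(P)\le-3\ln(1-2\lambda)$.

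Corollary 4.2 is a Nikolskii-type inequality for exponential sums. Its constant is sharp, as a single exponential shows. For inequalities of this kind with larger constants, see Borwein and Erdélyi [1995, Section 6.1].

Two questions about constants remain open. We expect that $1.82$ in Corollary 5.5 can be replaced by $\pi^2/8=1.23\ldots$, which would be best possible by Theorem 6.1. We also do not know whether the dwell time $-\ln(1-\lambda_{\min})/\sigma$ is always attainable when $q\ge3$.

## Appendix A

This appendix supplies the volume estimate used for finite periods.

**Lemma A.1.**

If $L\le\Delta$ is finite and $0<c\le1$, then $V((0,cL))\ge c^{N(N+1)/2}\,V((0,L))$.

**Proof.**

Let $\rho_1,\dots,\rho_N\ge0$ be the rates occurring in $\gamma$. The volume formula for zonoids, see Vitale [1991], reads
$$V(J)=\frac{2^N}{N!}\int_{J^N}\big|\det(e^{-\rho_is_j})\big|\,ds_1\cdots ds_N .$$
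By the formula of Harish-Chandra [1957] and Itzykson and Zuber [1980], the determinant is a constant, depending only on the rates, times
$$\prod_{i<j}(s_j-s_i)\int\exp\Big(-\sum_{i,j}\rho_is_j|W_{ij}|^2\Big)\,dW,$$
where $dW$ is Haar measure on the unitary $N\times N$ matrices.

Replace each $s_j$ by $cs_j$. This multiplies the product by $c^{N(N-1)/2}$ and the volume element by $c^N$, and it does not decrease the integral over $W$. ⊗

## Appendix B

Here we prove the two limit statements used in Theorem 6.1. The notation is that of its proof, so $\sigma_m=\pi^2/8$ and $\max P_m\to0$.

**Lemma B.1.**

If $u_m\in U_m$ converge weakly in $L_2(0,\infty)$ to an integrable function $u$, then $su(s^2)$ agrees almost everywhere with a member of $\mathcal B$.

**Proof.**

Let $\alpha$ be smooth with compact support in $(\pi,\infty)$. Put
$$v(t)\equiv\int_0^\infty\alpha(\xi)\sin(\xi\sqrt t)\,d\xi,\qquad v_0(t)\equiv\int_0^\infty\alpha\big(\sqrt{\eta^2+\pi^2}\big)\sin(\eta\sqrt t)\,d\eta .$$
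Both functions are bounded and rapidly decreasing. The Laplace transform of $\sin(\xi\sqrt t)$ is $\frac12\sqrt\pi\,\xi z^{-3/2}e^{-\xi^2/(4z)}$. The substitution $\xi^2=\eta^2+\pi^2$ then shows that the Laplace transforms satisfy
$$\hat v(z)=e^{-\pi^2/(4z)}\hat v_0(z).$$

Put $B_m(z)\equiv\prod_{\rho\in P_m}(z-\rho)/(z+\rho)$. By the Paley–Wiener theorem, $B_m\hat v_0$ is the Laplace transform of some $v_m\in L_2(0,\infty)$. It vanishes on $P_m$, so $v_m\perp U_m$. On the imaginary axis $|B_m|=1$, and $B_m(z)\to e^{-\pi^2/(4z)}$ for $z\ne0$. By Plancherel's theorem and dominated convergence, $v_m\to v$ in $L_2$. Hence
$$0=\lim_m\int_0^\infty u_mv_m=\int_0^\infty uv=2\int_0^\infty\alpha(\xi)\int_0^\infty su(s^2)\sin\xi s\,ds\,d\xi .$$
As $\alpha$ is arbitrary, the sine transform of the odd integrable function $su(s^2)$ vanishes beyond $\pi$. Fourier inversion provides a continuous version of this function. ⊗

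**Lemma B.2.**

Let $|f_m|\le1$ and $f_m\perp U_m$, and let $f_m\to f$ weak-*. Then $\int_0^\infty f(s^2)\psi(s)\,ds=0$ for every $\psi\in\mathcal B$.

**Proof.**

Form $G$ from $f$ as in Lemma 5.2. Apply (5.2) to $f_m$ with $c=1$, and pass to the limit. This gives
$$|G(w)|\le e^{-\pi^2(\operatorname{Re}w-1)/4}\qquad(\operatorname{Re}w\ge1).\tag{B.1}$$

Suppose first that
$$\psi(s)=\int_0^\infty\xi\,\beta(\xi^2/4)\sin\xi s\,d\xi,\tag{B.2}$$
where $\beta$ is smooth with compact support in $(-\infty,r_0]$ and $r_0<\pi^2/4$. Put $\Gamma(w)\equiv\int\beta(r)e^{wr}dr$. Three integrations by parts give
$$|\Gamma(w)|\le\text{const}\cdot|w|^{-3}e^{r_0\operatorname{Re}w}\qquad(\operatorname{Re}w\ge1).$$

Write $w=c+i\eta$ with $c\ge1$. Fourier inversion gives $\beta(r)=(2\pi)^{-1}\int\Gamma(w)e^{-wr}d\eta$. Also,
$$\int_0^\infty\xi e^{-w\xi^2/4}\sin\xi s\,d\xi=2\sqrt\pi\,w^{-3/2}se^{-s^2/w}.$$
Substitute these into (B.2). The bound on $\Gamma$ justifies Fubini's theorem, and we obtain
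$$\int_0^\infty f(s^2)\psi(s)\,ds=\frac1{2\sqrt\pi}\int_{-\infty}^\infty\Gamma(w)\,w^{1/2}\,G(w)\,d\eta .$$
By (B.1), the right side is $O(e^{(r_0-\pi^2/4)c})$. Letting $c\to\infty$ shows that the left side is zero.

Now let $\psi\in\mathcal B$ be arbitrary. Take a real even Schwartz function $\zeta$ with $\zeta(0)=1$ and Fourier transform supported in $[-1,1]$. The functions $\psi((1-\epsilon)s)\,\zeta(\epsilon s)$ converge to $\psi$ in $L_1$ as $\epsilon\to0$. Their Fourier transforms are smooth, odd and compactly supported in $(-\pi,\pi)$. A smooth even function is a smooth function of $\xi^2$, see Whitney [1943]. So these functions have the form (B.2), and the result follows in the limit. ⊗

## References

Bondarenko, A., D. Radchenko and M. Viazovska [2013], "Optimal asymptotic bounds for spherical designs," *Annals of Mathematics*, Vol. 178, pp. 443-452.

Borwein, P. and T. Erdélyi [1995], *Polynomials and Polynomial Inequalities*, Springer.

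Borwein, P., T. Erdélyi and G. Kós [1999], "Littlewood-type problems on [0,1]," *Proceedings of the London Mathematical Society*, Vol. 79, pp. 22-46.

Brandl, F. and A. Mackenzie [2023], "Patience ensures fairness," arXiv:2311.06092.

Eaves, B.C. and U.G. Rothblum [1990], "A discounted-cost continuous-time flexible manufacturing and operator scheduling model solved by deconvexification over time," Technical Report SOL 90-15, Department of Operations Research, Stanford University.

Erdélyi, T. [2007], "Markov-Nikolskii type inequalities for exponential sums on finite intervals," *Advances in Mathematics*, Vol. 208, pp. 135-146.

Fudenberg, D. and E. Maskin [1991], "On the dispensability of public randomization in discounted repeated games," *Journal of Economic Theory*, Vol. 53, pp. 428-438.

Glicksberg, I.L. [1952], "A further generalization of the Kakutani fixed point theorem, with application to Nash equilibrium points," *Proceedings of the American Mathematical Society*, Vol. 3, pp. 170-174.

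Güntürk, C.S. [2005], "Approximation by power series with ±1 coefficients," arXiv:math/0503373.

Harish-Chandra [1957], "Differential operators on a semisimple Lie algebra," *American Journal of Mathematics*, Vol. 79, pp. 87-120.

Hobby, C.R. and J.R. Rice [1965], "A moment problem in $L_1$ approximation," *Proceedings of the American Mathematical Society*, Vol. 16, pp. 665-670.

Itzykson, C. and J.-B. Zuber [1980], "The planar approximation. II," *Journal of Mathematical Physics*, Vol. 21, pp. 411-421.

Jacob, M. and F. Nazarov [2024], "The Newman algorithm for constructing polynomials with restricted coefficients and many real roots," arXiv:2404.07971.

Karlin, S. and W.J. Studden [1966], *Tchebycheff Systems: With Applications in Analysis and Statistics*, Interscience.

Krein, M.G. and A.A. Nudelman [1977], *The Markov Moment Problem and Extremal Problems*, American Mathematical Society.

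Newman, D.J. [1976], "Derivative bounds for Müntz polynomials," *Journal of Approximation Theory*, Vol. 18, pp. 360-362.

Sorin, S. [1986], "On repeated games with complete information," *Mathematics of Operations Research*, Vol. 11, pp. 147-160.

Vitale, R.A. [1991], "Expected absolute random determinants and zonoids," *Annals of Applied Probability*, Vol. 1, pp. 293-300.

Whitney, H. [1943], "Differentiable even functions," *Duke Mathematical Journal*, Vol. 10, pp. 159-160.
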